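# On Solvability without Parabolicity for Linearized State Equations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

A Kuhn–Tucker theorem can be applied to a control problem only after a constraint qualification has been checked. For the state equation $y_t-\operatorname{div}G(y,\nabla y)=B(u)$, *Staib* [14] uses for this purpose a hypothesis (A2'). It requires that the linearized problem

$$h_t-\operatorname{div}(A\nabla h+d\,h)=z,\qquad h(0)=h_0,\qquad h|_{\partial\Omega}=0 \tag{1}$$

be solvable for all data. Here $A=D_2G(y,\nabla y)$ and $d=D_1G(y,\nabla y)$ are bounded and measurable. No monotonicity of $G$ is assumed, and the properties of $A$ which make (1) solvable are left unspecified.

One expects (A2') to be another way of saying that $A$ is uniformly positive definite, since backward diffusion amplifies high frequencies without bound. We ask whether this is true. It is not, and for the usual $L^2$ energy space we determine what (A2') says about the values of $A$.

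- Solvability forces $|A\xi\cdot\xi|\ge\nu|\xi|^2$ almost everywhere. It forces the positive sign if $A$ is continuous in $t$ (Theorem 2.1).
- Apart from definiteness there is no pointwise restriction. Every bounded measurable $A$ which is almost everywhere positive or negative definite can be changed on a set of arbitrarily small measure so that (1) becomes uniquely solvable (Theorem 2.5). Thus a well-posed initial value problem can be the *backward* heat equation on all but an arbitrarily small part of the space-time cylinder.
- A large contrast is not needed if the backward region may be small. For every $\kappa>0$, with $\kappa\neq1$ in dimension $n\ge2$, some well-posed scalar coefficient equals $-\kappa$ on a nonempty open set and $1$ elsewhere (Theorem 2.7).

The backward regions used here grow out of points and shrink back to points. The price is that the solution depends on future values of $z$.

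These results are proved in section 2. In section 3 we show that such coefficients occur as linearizations of smooth autonomous state equations, and we derive optimality conditions for a class of forward-backward fluxes depending on $(x,t)$. Earlier work is discussed in Remark 3.5.

**Definition 1.1** Let $\Omega\subseteq\mathbb R^n$, $n\ge1$, be bounded and open, $I=(0,b)$ and $Q=\Omega\times I$. Let $H=L^2(\Omega)$, let $V=H^1_0(\Omega)$ carry the norm $\|\nabla v\|$, and set

$$W=\{h\in L^2(I;V)\mid h_t\in L^2(I;V^*)\},\qquad Z=L^2(I;V^*)\times H .$$

For $A\in L^\infty(Q;\mathbb R^{n\times n})$ and $d\in L^\infty(Q;\mathbb R^n)$ define $L:W\to Z$ by

$$Lh=\big(h_t-\operatorname{div}(A\nabla h+d\,h),\;h(0)\big).$$

The pair $(A,d)$ is *solvable* if $L$ is surjective, which is the requirement in (A2'). It is *well posed* if $L$ is bijective. The same words are used on subintervals of $I$, with the initial value taken at the left end.

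**Definition 1.2** A matrix $A_0$, not necessarily symmetric, is *definite* if $A_0\xi\cdot\xi\ne0$ for all $\xi\neq0$. It is then either positive or negative definite. The coefficient $A$ is *parabolic* if $A\xi\cdot\xi\ge\nu|\xi|^2$ a.e. for some $\nu>0$.

The $L^2$-norm over a set $F$ is written $\|\cdot\|_F$, and $F$ is omitted when it is clear. We use that $C_c^\infty(\Omega\times[0,b])$ is dense in $W$.

## 2 Solvability Conditions

**Theorem 2.1** *Let $(A,d)$ be solvable.*

*(a) There is $\nu>0$ such that $|A\xi\cdot\xi|\ge\nu|\xi|^2$ a.e. in $Q$ for all $\xi$.*

*(b) For almost every point $(x_0,t_0)$ at which $A$ is negative definite, the pair is not solvable on $(t_0,b)$, and on $(0,t_0)$ the operator $L$ has an infinite dimensional kernel.*

*(c) If $A(x,\cdot)$ is continuous on $[0,b]$ for almost every $x$, then $A$ is parabolic.*

**Proof.**

(a) Let $p\in C_c^\infty(\Omega\times[0,b))$ satisfy $p_t=\operatorname{div}\Gamma$ with $\Gamma\in L^2(Q;\mathbb R^n)$. By the open mapping theorem there is $h$ with $Lh=(-\Delta p,0)$ and $\|\nabla h\|\le C\|\nabla p\|$. Testing with $p$ gives

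$$\|\nabla p\|^2=\int_Q\nabla h\cdot(\Gamma+A^T\nabla p)+\int_Q h\,d\cdot\nabla p .$$

For a ball $B_r\subseteq\Omega$, the inequalities of Hölder and Sobolev give $\|h\|_{B_r\times I}\le C'r^{\alpha}\|\nabla h\|_Q$ with some $\alpha>0$. Hence, if the spatial support of $p$ lies in a sufficiently small ball,

$$\|\nabla p\|\le 2C\,\|\Gamma+A^T\nabla p\| . \tag{2}$$

Almost every $(x_0,t_0)\in Q$ is a Lebesgue point of $A$ with respect to the cylinders $B_r(x_0)\times(t_0-r^2,t_0+r^2)$. Fix such a point, with value $A_0$, a unit vector $e$ and $\Psi\in C_c^\infty(\mathbb R^{n+1})$. In (2) take

$$p=r\,\partial_e\Psi,\qquad \Gamma=\big(\Psi_t+\operatorname{div}(A_0^T\nabla\Psi)\big)e-A_0^T\nabla\partial_e\Psi,$$

where the right sides are evaluated at $((x-x_0)/r,(t-t_0)/r^2)$. Then $p_t=\operatorname{div}\Gamma$, and $r\to0$ yields

$$\|\nabla\partial_e\Psi\|\le2C\,\|\Psi_t+\operatorname{div}(A_0^T\nabla\Psi)\| . \tag{3}$$

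Insert $\Psi=\phi(x,t)\cos(k\,e\cdot x)$, divide by $k^2$ and let $k\to\infty$. We obtain $|A_0e\cdot e|\ge1/(2C)$.

(b) Take a Lebesgue point with $A_0e\cdot e=-\mu<0$. If the pair were solvable on $(t_0,b)$, the argument in (a) would give (3), with another constant and with norms over $\{t>0\}$. Take

$$\Psi=\phi(x,t)\exp(-\mu k^2t)\cos(k\,e\cdot x),\qquad\phi(\cdot,0)\not\equiv0 .$$

The left side of (3) grows like $k$. On the right the terms with the factor $k^2$ cancel, so this side stays bounded. This is a contradiction.

On $(0,t_0)$ the operator $L$ is surjective by restriction. If its kernel were finite dimensional, we would have $\|\nabla h\|\le C(\|Lh\|_Z+\|h\|)$ on that interval. Apply this to the rescaled function $h=r\,\partial_e\Psi$ and let $r\to0$. The result is

$$\|\nabla\partial_e\Psi\|_{\{t<0\}}\le C\|\Psi_t-\operatorname{div}(A_0\nabla\Psi)\|_{\{t<0\}} .$$

After reversal of time this is the inequality just refuted.

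(c) By (a), for almost every $x$ the matrix $A(x,t)$ is definite for all $t\in[0,b]$, with a sign independent of $t$. The functions $\omega_j(x)=\sup_{t\le b/j}|A(x,t)-A(x,0)|$ tend to zero a.e. Let $x_0$ be a Lebesgue point of $A(\cdot,0)$ and of all $\omega_j$, with $\omega_j(x_0)\to0$. Then the mean of $|A-A(x_0,0)|$ over $B_r(x_0)\times(0,r^2)$ tends to zero. The first argument in (b), with $t_0=0$, shows that $A(x_0,0)$ is not negative definite. ◇

To obtain a converse we need a test function which reverses the gradient in the backward region. It has to be produced by an operator which is symmetric in $L^2$, so that the term with $h_t$ becomes a time derivative up to small errors. For $0<\delta\le1/2$ put $\varrho=|x|_\infty^n$ and

$$P=\{\varrho<1\},\qquad\Sigma=\{1<\varrho<1+\delta/2\},\qquad D=\{\varrho<1+\delta/2\}.$$

So $P$ and $D$ are concentric cubes and $\Sigma$ is the thin shell between them.

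**Lemma 2.2** *There are $\delta_0\in(0,1/2]$ and $C_0$, depending only on $n$, with the following property. For $\delta\le\delta_0$ there is a bounded symmetric operator $T$ on $L^2(D)$ such that $T1=0$, $T$ maps $H^1(D)$ into $H^1_0(D)$, and for all $v\in H^1(D)$*

$$\|\nabla(Tv+2v)\|_P^2+\delta^2\|\nabla Tv\|_\Sigma^2\le C_0\,\delta\,E(v)^2,\qquad E(v)^2:=\|\nabla v\|_P^2+\delta^2\|\nabla v\|_\Sigma^2 . \tag{4}$$

**Proof.** In this proof $C$ depends only on $n$. Write $x=\varrho^{1/n}\omega$ with $\omega\in S:=\partial P$. These coordinates are bi-Lipschitz for $1/2\le\varrho\le2$, and $dx=n^{-1}d\varrho\,d\omega$. For $n=1$ the set $S$ consists of two points and carries the counting measure.

Choose an orthonormal basis of $L^2(S)$ consisting of eigenfunctions of the form $\int_S(|\nabla_S w|^2+4w^2)$, with eigenvalues $k_j^2$, $k_j\ge2$. A function $w$ on $Y=(0,1/2)\times S$ then has coefficients $w_j(s)$, and

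$$[w]^2=\sum_j\int_0^{1/2}\big(w_j'^2+k_j^2w_j^2\big)\,ds$$

is an equivalent norm on $H^1(Y)$. Define $X$ by

$$(Xw)_j(s)=(1-k_js)^+\,w_j(s).$$

This operator is bounded, symmetric and nonnegative on $L^2(Y)$. For $s\le1/k_j$ we have $|w_j(s)-w_j(0)|^2\le k_j^{-1}\int_0^{1/2}w_j'^2$. Integration over $(0,1/k_j)$ gives

$$[Xw]^2\le C\Big(\|\partial_sw\|_Y^2+\sum_jk_jw_j(0)^2\Big),\qquad\sum_jk_jw_j(0)^2\le2[w]^2 . \tag{5}$$

Moreover $Xw$ has the same trace as $w$ at $s=0$, and trace zero at $s=1/2$.

For a function $v(\varrho,\omega)$ on $D$ put $v^-(s,\omega)=v(1-s,\omega)$ and $v^+(s,\omega)=v(1+\delta s,\omega)$. If $v\in H^1(D)$, then $v^+$ and $v^-$ have the same trace at $s=0$, and

$$\|\partial_sv^+\|_Y^2\le C\delta\|\nabla v\|_\Sigma^2\le C\delta^{-1}E(v)^2 .$$

Therefore (5) implies

$$[Xv^-]\le C\|v\|_{H^1(P)},\qquad[Xv^+]\le C\big(\delta^{-1/2}E(v)+\|v\|_{H^1(P)}\big). \tag{6}$$

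Let $\beta=2/(1-\delta)$. Define $T_0v=-2v$ on $\{\varrho<1/2\}$, and on the rest of $D$ by

$$(T_0v)^-=-2v^--\beta\delta\,Xv^+,\qquad(T_0v)^+=-\beta\,Xv^- .$$

Since $2+\beta\delta=\beta$, the two traces on $S$ agree, and $T_0$ maps $H^1(D)$ into $H_0^1(D)$. The formula

$$(T_0v,w)_D=-2(v,w)_P-\frac{\beta\delta}{n}\big\{(Xv^+,w^-)_Y+(Xv^-,w^+)_Y\big\} \tag{7}$$

shows that $T_0$ is bounded and symmetric on $L^2(D)$, and that $(T_01,1)_D<0$. Set

$$m(v)=\frac{(T_0v,1)_D}{(T_01,1)_D},\qquad Tv=T_0\big(v-m(v)\big).$$

Then $T$ is bounded and symmetric, $T1=0$, and $T$ maps $H^1(D)$ into $H^1_0(D)$.

Neither side of (4) changes when a constant is added to $v$, so assume $m(v)=0$. By (7) with $w=1$ and by (6),

$$\Big|\int_Pv\Big|\le C\big(\delta^{1/2}E(v)+\delta\|v\|_{H^1(P)}\big).$$

For small $\delta_0$, Poincaré's inequality on $P$ now gives $\|v\|_{H^1(P)}\le CE(v)$. Using (6) once more we obtain

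$$\|\nabla(Tv+2v)\|_P^2\le C\delta^2[Xv^+]^2\le C\delta E(v)^2,\qquad\delta^2\|\nabla Tv\|_\Sigma^2\le C\delta\,[Xv^-]^2\le C\delta E(v)^2 .\qquad ◇$$

**Definition 2.3** A *$(\delta,\eta)$-pattern* consists of finitely many points $x_i$ and Lipschitz functions $\lambda_i:[0,b]\to[0,\infty)$ with

$$\lambda_i(0)=\lambda_i(b)=0,\qquad\lambda_i^2\le\eta,\qquad\lambda_i|\lambda_i'|\le\eta,$$

such that for each $t$ the cubes $x_i+\lambda_i(t)D$ with $\lambda_i(t)>0$ are disjoint subsets of $\Omega$. Let $Q_-$ and $Q_0$ be the subsets of $Q$ swept out by the corresponding sets $x_i+\lambda_i(t)P$ and $x_i+\lambda_i(t)\Sigma$. Let $Q_+$ be the rest of $Q$. A pair $(A,d)$ is *$\Lambda$-adapted* to the pattern if $|A|,|d|\le\Lambda$ and

$$A\xi\cdot\xi\le-\Lambda^{-1}|\xi|^2\ \text{ on }Q_-,\qquad A=\delta^2\,\mathrm{Id}\ \text{ on }Q_0,\qquad A\xi\cdot\xi\ge\delta^2|\xi|^2\ \text{ on }Q_+ . \tag{8}$$

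**Theorem 2.4** *Let $\Lambda\ge1$ and $0<\delta\le\min\{\delta_0,(4C_0\Lambda^4)^{-1}\}$. Then there is $\eta=\eta(n,\Lambda,\delta)>0$ such that every pair which is $\Lambda$-adapted to a $(\delta,\eta)$-pattern is well posed. Moreover*

$$\|h\|_W\le C\|Lh\|_Z\qquad\forall\,h\in W, \tag{9}$$

*where $C$ depends only on $n,\Lambda,\delta,\Omega$ and $b$.*

**Proof.** Transport $T$ to the cube $x_i+\lambda_i(t)D$ by translation and dilation, and extend its values by zero. Call the resulting operator $T_i(t)$, with $T_i(t)=0$ if $\lambda_i(t)=0$. The operator

$$\Theta(t)h=h+\sum_iT_i(t)h$$

is symmetric on $H$. It is bounded on $H$ and on $V$ by constants depending only on $n$ and $\delta$. It is the identity for $t=0$ and $t=b$.

Inequality (4) is invariant under dilation. On the inner cube write $\Theta h=-h+(T_ih+2h)$, and on the shell write $\Theta h=h+T_ih$. By (4) and (8), the integral of $A\nabla h\cdot\nabla\Theta h$ over $x_i+\lambda_i(t)D$ is at least $(\Lambda^{-1}-\Lambda\sqrt{C_0\delta})E^2$, where $E$ is formed for $h$ on this cube. Outside the cubes $\Theta h=h$. Hence

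$$\int_\Omega A\nabla h\cdot\nabla\Theta h\,dx\ge c\|\nabla h\|_\Omega^2,\qquad c=\frac{\delta^2}{2\Lambda}. \tag{10}$$

Now let $h\in C_c^\infty(\Omega\times[0,b])$ and $N(t)=(\Theta(t)h(t),h(t))_H$. With $\lambda=\lambda_i$ and $v(\zeta,t)=h(x_i+\lambda(t)\zeta,t)$, the contribution of $T_i$ to $N$ is the Lipschitz function $\lambda^n(Tv,v)_D$. Its derivative vanishes a.e. on $\{\lambda=0\}$. On $\{\lambda>0\}$, by the symmetry of $T$, the derivative is a.e. equal to

$$2(T_ih,h_t)_H+\lambda^{n-1}\lambda'\big\{n(Tv,v)_D+2(Tv,\zeta\cdot\nabla v)_D\big\}.$$

Since $T$ is symmetric and $T1=0$, both inner products in the braces are unchanged when a constant is added to $v$. By Poincaré's inequality they are bounded by a multiple of

$$\|\nabla v\|_D^2=\lambda^{2-n}\|\nabla h\|^2_{x_i+\lambda D}.$$

Summing over $i$ we find, with $C_1=C_1(n,\Lambda,\delta)$,

$$|N'-2(h_t,\Theta h)_H|\le C_1\eta\|\nabla h\|^2,\qquad\big|N-\|h\|^2\big|\le C_1\eta\|\nabla h\|^2 . \tag{11}$$

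To cover the adjoint equation as well, let $|d'|\le\Lambda$ and put

$$z=h_t-\operatorname{div}(A\nabla h+d\,h)+d'\cdot\nabla h .$$

Test with $\Theta h$. By (10) and Young's inequality there is $\gamma=\gamma(n,\Lambda,\delta)$ with

$$(h_t,\Theta h)_H\le-\frac c2\|\nabla h\|^2+\gamma\big(\|z\|_{V^*}^2+\|h\|^2\big).$$

Choose $\eta$ so that $(1+2\gamma)C_1\eta\le c/2$. Then (11) gives

$$N'-2\gamma N+\frac c2\|\nabla h\|^2\le2\gamma\|z\|_{V^*}^2 .$$

Multiply by $e^{-2\gamma t}$ and integrate over all of $I$. The function $N$ may be negative inside $I$, but $N(0)=\|h(0)\|^2$ and $N(b)=\|h(b)\|^2\ge0$. This bounds $\|\nabla h\|_Q$, and the equation bounds $h_t$. By density,

$$\|h\|_W\le C\big(\|z\|_{L^2(I;V^*)}+\|h(0)\|\big)\qquad\forall\,h\in W. \tag{12}$$

For $d'=0$ this is (9), so $L$ is injective and has closed range.

Let $(p,p_0)\in L^2(I;V)\times H$ annihilate the range. Testing with $h\in C_c^\infty(Q)$ shows that

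$$-p_t-\operatorname{div}(A^T\nabla p)+d\cdot\nabla p=0,$$

hence $p\in W$. Testing with all $h$ such that $h(0)=0$ gives $p(b)=0$. Our assumptions are invariant under transposition of $A$ and under $t\mapsto b-t$. So (12) applies to $p(b-t)$ and yields $p=0$. Then $p_0=0$ as well. ◇

We can now prove the main result.

**Theorem 2.5** *For $A\in L^\infty(Q;\mathbb R^{n\times n})$ and $d\in L^\infty(Q;\mathbb R^n)$ the following statements are equivalent.*

*(a) $A(x,t)$ is definite for almost every $(x,t)$.*

*(b) For every $\epsilon>0$ there is a bounded measurable $\tilde A$ with $|\{\tilde A\ne A\}|<\epsilon$ such that $(\tilde A,d)$ is well posed.*

*(c) Statement (b) holds with "solvable" in place of "well posed".*

*In (b) one can arrange that on $\{\tilde A\neq A\}$ the coefficient $\tilde A$ takes only the values $-\mathrm{Id}$ and $\delta^2\,\mathrm{Id}$, for some $\delta>0$.*

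**Proof.** Clearly (b) implies (c), and (c) implies (a) by Theorem 2.1(a). Assume (a). Choose $\Lambda\ge1$ so large that $|A|,|d|\le\Lambda$ and that the set

$$F_0=\Big\{\min_{|e|=1}|Ae\cdot e|<\Lambda^{-1}\Big\}$$

has measure less than $\epsilon/3$. Let $F_-$ be the set where $A$ is negative definite. Choose a finite union $R\subseteq Q$ of disjoint boxes $K_m\times(t_m,t_m')$, with open axis-parallel cubes $K_m$, such that $|R\,\triangle\,F_-|<\epsilon/3$.

Next choose $\delta$ as in Theorem 2.4 and $\sigma>0$, both so small that

$$\delta^2\le\Lambda^{-1},\qquad\tfrac12\delta|R|+2\sigma\sum_m|K_m|<\epsilon/3 .$$

Let $\eta$ be the number from Theorem 2.4. Subdivide each $K_m$, up to a null set, into cubes $x_i+\ell_iD$ with $\ell_i^2\le\eta\min\{1,\sigma\}$, and set

$$\lambda_i(t)=\ell_i\min\big\{1,\ (t-t_m)^+/\sigma,\ (t_m'-t)^+/\sigma\big\}. \tag{13}$$

This is a $(\delta,\eta)$-pattern with $Q_-\cup Q_0\subseteq R$ and $|R\setminus Q_-|<\epsilon/3$.

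Put $\tilde A=A$ on $(Q_-\cap F_-)\setminus F_0$ and on $Q\setminus(R\cup F_-\cup F_0)$. Put $\tilde A=-\mathrm{Id}$ on the rest of $Q_-$, and $\tilde A=\delta^2\,\mathrm{Id}$ everywhere else. Then $(\tilde A,d)$ is $\Lambda$-adapted, hence well posed. The set $\{\tilde A\neq A\}$ is contained in $F_0\cup(R\,\triangle\,F_-)\cup(R\setminus Q_-)$, which has measure less than $\epsilon$. ◇

The construction above uses the large contrast $\delta^{-2}$. We now consider a prescribed contrast $\kappa$. Balls $B_M$ are centered at the origin, and $H^{-1}(B_M)$ carries the norm dual to $\|\nabla\cdot\|$.

**Lemma 2.6** *Let $\kappa>0$, with $\kappa\ne1$ if $n\ge2$. For $n=1$ let $O=(-1,1)$. For $n\geq2$ let $O=\{r_0<|x|<1\}$, where $r_0\in(0,1)$ avoids a certain countable set. Put $a=-\kappa$ on $O$ and $a=1$ on $\mathbb R^n\setminus O$. Then for every $\theta>0$ there are $M\geq 3$ and $C$ such that*

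$$\|\nabla v\|_{B_1}\le\theta\|\nabla v\|_{B_M}+C\|i\tau v-\operatorname{div}(a\nabla v)\|_{H^{-1}(B_M)} \tag{14}$$

*for all $\tau\in\mathbb R$ and all complex valued $v\in H^1(B_M)$.*

**Proof.**

(i) We choose $r_0$ so that every solution of $\operatorname{div}(a\nabla v)=0$ with $\nabla v\in L^2(\mathbb R^n)$ is constant. For $n=1$ this holds because $av'$ is constant. For $n\ge2$ expand $v$ in spherical harmonics. The radial part has zero flux and is constant.

For degree $k\ge1$ put $m=k+n-2$. The radial factor is a multiple of $r^k$ for $r<r_0$, a multiple of $r^{-m}$ for $r>1$, and equals $\alpha r^k+\beta r^{-m}$ in between. Continuity of the function and of its flux gives

$$(\kappa m-k)\beta=k(1+\kappa)r_0^{k+m}\alpha,\qquad m(1+\kappa)\beta=(\kappa k-m)\alpha .$$

A nonzero solution requires $(\kappa m-k)(\kappa k-m)=km(1+\kappa)^2r_0^{k+m}$. This excludes at most one $r_0$ for each $k$.

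(ii) Following [3], we construct an operator $J$, bounded on $L^2(B_3)$ and on $H_0^1(B_3)$, such that for some $c>0$

$$\operatorname{Re}\int a\nabla v\cdot\nabla\overline{Jv}\ge c\|\nabla v\|^2-C\|v\|^2 . \tag{15}$$

Let $O'=B_3\setminus O$. If $\kappa<1$, define $Rv$ on $O$ by reflecting $v|_{O'}$ radially across each component of $\partial O$ and multiplying by a cutoff which equals $1$ on $\partial O$. For any $\rho>1$, a sufficiently narrow cutoff gives $\|\nabla Rv\|_O\le\rho\|\nabla v\|_{O'}+C\|v\|$. Put $Jv=v$ on $O'$ and $Jv=-v+2Rv$ on $O$. The left side of (15) is at least

$$\|\nabla v\|_{O'}^2+\kappa\|\nabla v\|_O^2-2\kappa\|\nabla v\|_O\|\nabla Rv\|_O ,$$

and (15) follows when $\kappa\rho^2<1$.

If $\kappa=n=1$, use instead the reflections $x\mapsto\pm1-(x\mp1)/4$, for which $\rho=1/2$. If $\kappa>1$, reflect from $O$ into $O'$, put $Jv=-v$ on $O$ and $Jv=v-2Rv$ on $O'$, and take $1<\rho^2<\kappa$.

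Let $z=i\tau v-\operatorname{div}(a\nabla v)$, first with $v\in H_0^1(B_3)$. Testing with $\bar v$ and taking imaginary parts gives $|\tau|\|v\|^2\le\|z\|_{H^{-1}}\|\nabla v\|$. Testing with $\overline{Jv}$ and using (15) then gives $\|\nabla v\|\le C(\|z\|_{H^{-1}}+\|v\|)$.

For general $v\in H^1(B_3)$ apply this to $\chi v$, where $\chi\in C_c^\infty(B_3)$ equals $1$ on $B_2$. The new right hand side is $\chi z-2\operatorname{div}(v\nabla\chi)+v\Delta\chi$. Hence, uniformly in $\tau$,

$$\|\nabla v\|_{B_1}\le C\big(\|z\|_{H^{-1}(B_3)}+\|v\|_{B_3}\big). \tag{16}$$

(iii) Suppose that (14) fails for $M=C=j$ and every $j\geq 3$. Then there are $\tau_j$ and $v_j$ with $\|\nabla v_j\|_{B_j}=1$ and $\|\nabla v_j\|_{B_1}>\theta$, whose right hand sides $z_j$ tend to zero in $H^{-1}$ of every ball. By the equation, $\tau_jv_j$ is bounded in $H^{-1}$ of every ball.

Fix $\phi\in C_c^\infty(B_1)$ with $\int\phi=1$ and let $m_j=\int v_j\phi$. Then $\tau_jm_j$ is bounded, and $v_j-m_j$ is bounded in $H^1_{\rm loc}$. Passing to subsequences, assume $\tau_j\to\tau\in[-\infty,\infty]$.

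If $\tau\ne0$, then $v_j\to v$ in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$, with $\nabla v\in L^2(\mathbb R^n)$. For infinite $\tau$, the bound on $\tau_jv_j$ gives $v=0$. For finite $\tau$ we have $i\tau v=\operatorname{div}(a\nabla v)\in H^{-1}(\mathbb R^n)$, so $v\in H^1(\mathbb R^n)$. Testing with $\bar v$ gives $v=0$ again.

If $\tau=0$, then $v_j-m_j\to v$ in the same sense, and $i\tau_jm_j\to q$. The constant $q=\operatorname{div}(a\nabla v)$ belongs to $H^{-1}(\mathbb R^n)$, so $q=0$. By (i) and $\int v\phi=0$ we get $v=0$. In this case replace $v_j$ by $v_j-m_j$ and $z_j$ by $z_j-i\tau_jm_j$.

In every case (16) implies $\|\nabla v_j\|_{B_1}\to0$, a contradiction. ◇

**Theorem 2.7** *Let $\kappa>0$, with $\kappa\neq1$ if $n\ge2$, and let $a$ be as in Lemma 2.6. There are $M\geq3$ and $\eta>0$ with the following property. Let $\lambda$ be Lipschitz on $[0,b]$, positive on an interval $(t_1,t_2)\subseteq I$ and zero elsewhere, with $\lambda|\lambda'|\le\eta$. Assume that $Q_1=\{(x,t)\mid|x-x_0|<M\lambda(t)\}$ lies in $Q$. Let*

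$$A(x,t)=a\Big(\frac{x-x_0}{\lambda(t)}\Big)\,\mathrm{Id}\quad\text{on }Q_1,$$

*and let $A$ be bounded, measurable and uniformly positive definite on $Q\setminus Q_1$. Then $(A,0)$ is well posed.*

**Proof.** Take $M$ from Lemma 2.6 with $\theta=\frac14(1+\kappa)^{-1/2}$. Let $h\in C_c^\infty(\Omega\times[0,b])$ and $z=h_t-\operatorname{div}(A\nabla h)$. The new time $s$, defined by $ds=\lambda^{-2}dt$, runs through all of $\mathbb R$ as $t$ runs through $(t_1,t_2)$. Let $m(t)$ be the mean of $h(x_0+\lambda(t)\zeta,t)$ over $\zeta\in B_M$, and put

$$v(\zeta,s)=\lambda^{n/2}\big(h(x_0+\lambda\zeta,t)-m(t)\big).$$

On $B_M\times\mathbb R$ this function satisfies

$$v_s+q-\operatorname{div}(a\nabla v)=\tilde z+\lambda\lambda'\Big(\frac n2v+\zeta\cdot\nabla v\Big),$$

where $q=\lambda^{n/2+2}m'(t)$ and $\tilde z=\lambda^{n/2+2}z(x_0+\lambda\,\cdot,t)$. The scaling gives

$$\|\nabla v\|_{B_M\times\mathbb R}=\|\nabla h\|_{Q_1},\qquad\|\tilde z\|_{L^2(\mathbb R;H^{-1}(B_M))}\le\|z\|_{L^2(I;V^*)} .$$

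By Poincaré's inequality $\|v\|\le C\|\nabla v\|$. Since $m$ is Lipschitz, $q\in L^2(\mathbb R)$.

Take the Fourier transform in $s$ and apply (14), for almost every $\tau\ne0$, to $\hat v(\tau)+\hat q(\tau)/(i\tau)$. The added term is constant in $\zeta$. Let $Q_-$ be the part of $Q_1$ where $A=-\kappa\,\mathrm{Id}$. Plancherel's theorem yields

$$\|\nabla h\|_{Q_-}\le(\theta+C\eta)\|\nabla h\|_{Q_1}+C\|z\|_{L^2(I;V^*)} .$$

Choose $\eta$ with $C\eta\le\theta$. Then

$$\int_{Q_1}A\nabla h\cdot\nabla h=\|\nabla h\|_{Q_1}^2-(1+\kappa)\|\nabla h\|_{Q_-}^2\ge\tfrac12\|\nabla h\|_{Q_1}^2-C\|z\|^2_{L^2(I;V^*)} .$$

Insert this into the energy identity

$$\tfrac12\|h(b)\|^2+\int_QA\nabla h\cdot\nabla h=\tfrac12\|h(0)\|^2+\int_I\langle z,h\rangle\,dt .$$

We obtain an estimate of the form (9). The assumptions are again invariant under transposition and reversal of time, so surjectivity follows as in Theorem 2.4. ◇

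In particular, in one space dimension the problem $h_t-(ah_x)_x=z$ is well posed for a coefficient which takes only the values $1$ and $-1$, each on a set with interior points.

## 3 Optimal Control Problem

We return to the problem of minimizing a functional over all $(y,u)\in W\times U_0$ with

$$y_t-\operatorname{div}G=u,\qquad y(0)=y_0, \tag{17}$$

where $U_0\subseteq L^2(Q)$ is convex. First we show that the phenomenon of section 2 occurs within the class of autonomous fluxes considered in [14].

**Theorem 3.1**

*(a) For every $\epsilon>0$ there are a flux $G\in C^\infty(\mathbb R^n;\mathbb R^n)$ with $G(\xi)=\xi$ for $|\xi|\ge3$, a Lipschitz state $y$ and a control with $|u|\le1$ which satisfy (17) with $G=G(\nabla y)$ and $y_0=0$, such that $(DG(\nabla y),0)$ is well posed and $DG(\nabla y)=-\mathrm{Id}$ outside a set of measure less than $\epsilon$.*

*(b) Let $\Omega=(-1,1)$ and let $G(\xi)=\xi/(1+\xi^2)$ be the Perona–Malik flux. For a suitable smooth $y_0$, problem (17) has a Lipschitz solution with bounded control such that $(G'(y_x),0)$ is well posed and $G'(y_x)<0$ on a nonempty open set.*

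**Proof.**

(a) Take the pattern (13) constructed for $A=-\mathrm{Id}$, $d=0$ and $\Lambda=1$. Then $|Q\setminus Q_-|<\epsilon$. Let $e_j$ be the coordinate vectors. Choose $G$ with the required behaviour for $|\xi|\ge3$ so that it vanishes at $0$, $\pm e_j$, $\pm2e_j$, and

$$DG(0)=\mathrm{Id},\qquad DG(\pm e_j)=-\mathrm{Id},\qquad DG(\pm2e_j)=\delta^2\,\mathrm{Id}.$$

Let $r_\delta=(1+\delta/2)^{1/n}$. Let $\varphi$ be the continuous function on $[0,\infty)$ which has slope $1$ on $(0,1)$ and slope $2$ on $(1,r_\delta)$, and vanishes for $r\ge r_\delta$. Put

$$y(x,t)=\sum_{i:\ \lambda_i(t)>0}\lambda_i(t)\,\varphi\big(|x-x_i|_\infty/\lambda_i(t)\big).$$

This function is Lipschitz. Almost everywhere its gradient is one of the vectors $\pm e_j$ on $Q_-$, one of the vectors $\pm2e_j$ on $Q_0$, and zero on $Q_+$. Hence $G(\nabla y)=0$, and (17) holds with $u=y_t$. We have $|u|\le2r_\delta\max_i\ell_i/\sigma$, which is at most $1$ if the subdivision is fine enough. The pair $(DG(\nabla y),0)$ is $1$-adapted, so Theorem 2.4 applies.

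(b) Choose $y_0,\chi\in C_c^\infty(\Omega)$ such that $|y_0'|\le1/2$ everywhere, and $y_0'=1/2$, $\chi=1$ on some interval $(-r,r)$. With $\lambda(t)=\ell\min\{t,b-t\}$ put

$$y(x,t)=y_0(x)+\tfrac32\chi(x)\max\{-\lambda(t),\min\{x,\lambda(t)\}\}.$$

For small $\ell$ we have $y_x=2$ for $|x|<\lambda$, $y_x=1/2$ for $\lambda<|x|<r$, and $|y_x|\le3/4$ for $|x|\ge r$. Since $G(2)=G(1/2)$, the flux $G(y_x)$ is smooth in $x$, and $u=y_t-G(y_x)_x$ is bounded. Finally $G'(1/2)=12/25$ and $G'(2)=-3/25$. After a linear change of time, Theorem 2.7 applies with $\kappa=1/4$ when $\ell$ is small. ◇

The passage from (A2') to an adjoint equation needs the tangential inclusion: solutions of the linearized equation must be tangent to the feasible set. In [14] this is deduced from surjectivity of the Gâteaux derivative at the optimal point. The next example shows that some further assumption is needed, so we cannot simply quote Theorem 3.2 of [14].

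**Example 3.2** Let $\Omega=(-1,1)$, $U_0=L^2(Q)$ and $s_k=1-2^{-k}$ for $k\ge0$. Choose a smooth odd $G$ with $|G|\le1$, $|G'|\le1$ and

$$G(\xi)=\xi-k\qquad\text{for }k+s_k\le\xi\le k+s_{k+1}.$$

Let $y_0\in V$ be the even function with $y_0'(x)=x+k$ on $(s_k,s_{k+1})$. Then $G(y_0')=x$, so $y\equiv y_0$, $u\equiv-1$ is feasible. Moreover $G'(y_0')=1$ a.e., so the linearized equation is the heat equation.

For an arbitrary feasible pair, test (17) with trapezoidal functions $\phi_j\uparrow1$ satisfying $\int|\phi_j'|=2$. Since $|G|\le1$, we obtain

$$f(y,u):=\int_Qu-\int_\Omega y(b)\ \ge\ -2b-\int_\Omega y_0 .$$

Equality holds for the pair above, which is therefore optimal. Thus (A0), (A1) and (A2') of [14] hold. But the variational inequality (49) of [14] would make the adjoint state a nonzero constant, which does not belong to $L^2(I;V)$.

For fluxes adapted to a pattern the tangential inclusion can be proved directly.

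**Theorem 3.3** (Necessary Conditions) *Fix $\Lambda,\delta,\eta$ and a pattern as in Theorem 2.4. Let $G(x,t,y,\xi)$ be measurable in $(x,t)$ and $C^1$ in $(y,\xi)$, with $G(\cdot,\cdot,0,0)\in L^2(Q;\mathbb R^n)$. Assume that $(D_\xi G,D_yG)$ satisfies the conditions for a $\Lambda$-adapted pair for almost all $(x,t)$ and all $(y,\xi)$.*

*(a) The mapping $g(y)=\big(y_t-\operatorname{div}G(x,t,y,\nabla y),\,y(0)\big)$ is a bi-Lipschitz bijection from $W$ onto $Z$.*

*(b) Let $f$ be locally Lipschitz on $H\times L^2(Q)\times L^2(Q)$, and let $(y,u)$ minimize $f(y(b),y,u)$ subject to (17) and $u\in U_0$. Let $A=D_\xi G$ and $d=D_yG$, evaluated along $y$. Then there are an element $(\phi,\psi_y,\psi_u)$ of Clarke's subdifferential of $f$ at $(y(b),y,u)$ and a function $p\in W$ with*

$$-p_t-\operatorname{div}(A^T\nabla p)+d\cdot\nabla p=\psi_y,\qquad p(b)=\phi, \tag{18}$$

$$\int_Q(\psi_u+p)(v-u)\ge0\qquad\forall\,v\in U_0 . \tag{19}$$

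**Proof.**

(a) Clearly $g$ is Lipschitz. Let $L_0$ be its linearization at $y=0$, and put $g_\theta=(1-\theta)L_0+\theta g$ for $0\le\theta\le1$. The conditions for an adapted pair are convex. By the integral form of the mean value theorem, $g_\theta(y)-g_\theta(y')=L(y-y')$ for the operator $L$ of some $\Lambda$-adapted pair. So (9) gives

$$\|y-y'\|_W\le C\|g_\theta(y)-g_\theta(y')\|_Z, \tag{20}$$

uniformly in $\theta$. If $g_\theta$ is bijective, the equation $g_{\theta'}(y)=z$ reads

$$y=g_\theta^{-1}\big(z-(\theta'-\theta)(g(y)-L_0y)\big).$$

By (20) the right side is a contraction when $|\theta'-\theta|$ is less than a fixed number. Since $g_0=L_0$ is bijective by Theorem 2.4, so is $g_1=g$.

(b) Let $L$ belong to $(A,d)$. Let $k$ lie in the cone generated by $U_0-u$, and put $h=L^{-1}(k,0)$ and $y_\epsilon=g^{-1}(u+\epsilon k,y_0)$. By dominated convergence $\|g(y+\epsilon h)-g(y_\epsilon)\|_Z=o(\epsilon)$. Hence (20) gives $y_\epsilon=y+\epsilon h+o(\epsilon)$ in $W$. The triples $(h(b),h,k)$ therefore form a convex subcone of the contingent cone of the feasible set.

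At a constrained minimum of a locally Lipschitz function, each such subcone admits a subgradient which is nonnegative on it ([14], Theorem 2.1(b)). Call this subgradient $(\phi,\psi_y,\psi_u)$. Since the adjoint of $L$ is bijective, there is $(p,p_0)\in L^2(I;V)\times H$ with

$$\langle Lh,(p,p_0)\rangle=(\phi,h(b))_H+\int_Q\psi_yh\qquad\forall\,h\in W .$$

As at the end of the proof of Theorem 2.4, this gives $p\in W$ and (18). For $Lh=(k,0)$ the left side equals $\int_Qpk$, and (19) follows. ◇

**Remark 3.4** (Limitations) If $(A,d)$ is well posed and $A$ is negative definite on a set of positive measure, then $L^{-1}$ is never causal. Indeed, take a nonzero element of the kernel on $(0,t_0)$ from Theorem 2.1(b) and extend it to an element of $W$. Its data vanish before $t_0$, but the function does not. Thus it is solvability together with causality that characterizes parabolicity.

Theorem 2.5 describes the solvable coefficients up to changes on sets of small measure. It is not a test for an individual coefficient. We have not decided whether the two values $\pm1$ admit a well-posed arrangement, with both on sets of positive measure, when $n\ge2$. Theorem 3.3 does not cover the autonomous fluxes of Theorem 3.1.

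**Remark 3.5** The closest earlier results known to us, and the ideas borrowed from them, are the following.

(a) That parabolicity implies well-posedness in $W$ is the theorem of *Lions* [10]. Later work on rough coefficients, such as *Auscher/Monniaux/Portal* [1], keeps this assumption. *Krylov* [8] shows that it does not suffice in $L^p$-classes with $p$ far from $2$. Our question concerns the reverse implication.

(b) For smooth coefficients, necessary conditions for well-posedness are derived from oscillating approximate solutions by *Lax* [9] and *Mizohata* [11]. Theorem 2.1 uses that method at Lebesgue points. Theorem 2.5 shows that for measurable coefficients on a fixed time interval the expected sign condition is lost.

(c) For stationary problems with sign-changing coefficients, testing with a reflected function is the $T$-coercivity method, see *Bonnet-Ben Dhia/Chesnel/Ciarlet* [3]. The operator $J$ in Lemma 2.6 comes from there. The operator of Lemma 2.2 is of the same kind, but it is also symmetric in $L^2$ and annihilates constants. These two properties let the backward cubes appear and disappear and carry measurable time-dependent coefficients.

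(d) Equations $(\mathcal Ru)'+\mathcal Au=f$ with an indefinite symmetric $\mathcal R(t)$ and a coercive $\mathcal A$ are treated by *Paronetto* [12], [13], following *Baouendi/Grisvard* [2]. Integrating an indefinite energy over the whole time interval is their method. In one space dimension, the flux $w=ah_x$ of a solution of $h_t=(ah_x)_x$ formally satisfies an equation of this type, namely $(w/a)_t=w_{xx}$. In (1), however, the indefinite part is the spatial operator. The operator $\Theta(t)$ transfers the sign change to the time derivative, in every dimension and within the space $W$.

(e) For nonlinear forward-backward equations, *Höllig* [5] and *Kim/Yan* [6], [7] construct infinitely many weak solutions with the same data. Theorem 3.1 concerns a different property, the invertibility of the linearization along a solution which enters the backward range. Optimality conditions for quasilinear equations which are parabolic were obtained, among others, by *Casas/Fernández/Yong* [4].
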